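# Swapping Signal and Noise: A Short Proof of the Validation Lower Bound for Data Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2024) state that choosing training data by its loss on $n_{\rm val}$ validation points can incur an excess test error of order $\sigma^2d/n_{\rm val}$ in linear regression. Their proof uses a packing bound, Fano's inequality and matrix concentration. We obtain both parts of their theorem from one symmetry: if the true parameter is an independent copy of the least-squares error, the selection cannot tell which of the two is the signal. The rest of the proof is two scalar tail bounds. The argument works for every noise distribution and gives explicit constants. The printed statement omits three conditions that its proof uses. We state them and show that the theorem is false without each of them.

## 1 Introduction

A buyer in a data market has to decide which points are worth their price. Valuation methods such as Data Shapley [2] decide by measuring losses on a labeled validation set. Lu, Huang, Karimireddy, Vepakomma, Jordan and Raskar [1, Theorems 1 and A.1] argue that this can be as inaccurate as fitting the validation set directly. Their lower bound of order $\sigma^2d/n_{\rm val}$ is their main theoretical reason for selecting data without validation.

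The closest existing proofs follow two routes:

- **Information theory** [1, 3]. One constructs a packing, bounds Kullback–Leibler divergences and applies Fano's inequality. In [1], a matrix Chernoff bound then converts validation error into test error.
- **Gaussian priors** [4, 5]. One identifies the Bayes estimator as ridge regression, computes its risk and lets the prior variance diverge. This is the simplest earlier route that we know.

We instead exchange two independent copies of one random vector. No likelihood, divergence or posterior is computed. Our contributions are:

1. A short, self-contained proof of both parts of the theorem (Section 4 and Theorem A.1). It allows any noise law and gains a factor $d$ in the exponent of the failure probability.
2. A direct treatment of seller labels generated by the buyer's own parameter, a case that the argument of [1] does not cover (Theorem 2).
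3. Counterexamples showing that the conditions implicit in [1] cannot be dropped (Appendix C).

## 2 Symmetry versus Information

An information-theoretic lower bound measures how much the data reveal about the parameter. For square loss it is enough to find two equally plausible explanations of the same data that lie far apart.

*Illustrative example:* We observe $z=\theta+\xi$, where $\theta$ and $\xi$ are independent and identically distributed with variance $\sigma^2$. Exchanging them leaves $z$ unchanged. Hence any estimate $f(z)$ has the same mean squared distance from $\theta$ as from $\xi$. The two squared distances add up to at least $(\theta-\xi)^2/2$, so each has mean at least $\sigma^2/2$.

The example uses neither the dimension nor the shape of the distribution. We will see that validation-based selection has exactly this form.

## 3 Setup and Limitations of the Original Statement

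**Description of the setting.** The sellers offer a finite *pool* of labeled points with costs. A training algorithm assigns a model $\hat\theta(\mathbf w)\in\mathbb R^d$ to each selection $\mathbf w$ within the budget. We call the finite set $\Theta$ of these models the *menu*.

There are $N=n_{\rm val}$ validation points and $m$ test points, drawn independently from
$$y=\theta^\top x+\eta,\qquad x\sim\mathcal D_X,\qquad \|x\|\le R .$$
The noise $\eta$ is independent of $x$, with mean zero and variance $\sigma^2>0$. Seller covariates also have norm at most $R$. Write the validation data as $\mathbf y=X\theta+\varepsilon$, where $X$ has rows $x_1^\top,\dots,x_N^\top$, and put
$$\Sigma=\mathbb E[xx^\top],\qquad S=X^\top X,\qquad T=\frac1m\sum_{i=1}^m x_i^{\rm test}(x_i^{\rm test})^\top .$$
For $A\succeq0$, let $\|u\|_A^2=u^\top Au$ and $\operatorname{dist}_A(u,\Theta)=\min_{u'\in\Theta}\|u-u'\|_A$. We omit $A$ when it is the identity.

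The test loss is $\mathcal L(\mathbf w)=\sigma^2+\|\hat\theta(\mathbf w)-\theta\|_T^2$, and $\mathbf w^*$ minimizes it. The selection $\hat{\mathbf w}$ minimizes the validation loss $\|\mathbf y-X\hat\theta(\mathbf w)\|^2$, with ties broken in a fixed order. Write $\hat u=\hat\theta(\hat{\mathbf w})$.

As in the proof in [1], $\mathcal L(\hat{\mathbf w})$ is averaged over the validation noise, and the menu is held fixed while $\theta$ varies. Appendix A.1 and Theorem 2 treat the alternatives. Define
$$\operatorname{Reg}_A(\theta,\Theta)=\mathbb E_\varepsilon\|\hat u-\theta\|_A^2-\operatorname{dist}_A(\theta,\Theta)^2 .$$
Since $\mathbb ET=\Sigma$ and the mean of a minimum is at most the minimum of the means,
$$\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w^*)=\operatorname{Reg}_T,\qquad \mathbb E_{X^{\rm test}}\big[\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w^*)\big]\ge\operatorname{Reg}_\Sigma. \tag{1}$$

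**Conditions that the original proof uses.** Read literally, the theorem of [1] is false. For example, an algorithm that always returns $0$ makes all selections equally good. The original proof relies on three conditions.

- **(A1) Large pools give rich menus.** There is a sequence of pools whose menus satisfy $\operatorname{dist}(u,\Theta_k)\to0$ for every $u\in\mathbb R^d$.

  In [1], richness is used when the entropy bound for a ball is applied to $\Theta$, and again when $\hat\theta(\mathbf w^*)$ is identified with $\theta$. We need it only for the second purpose, and it suffices to have it at the scale packed in [1] (Appendix A.1). Minimum-norm least squares satisfies (A1) as soon as single points are affordable, because the point $(Ru/\|u\|,\,R\|u\|)$ alone produces the model $u\ne0$.

- **(A2) The covariates span $\mathbb R^d$.** The least eigenvalue $\lambda$ of $\Sigma$ is positive.

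  The matrix Chernoff step in [1] needs $\lambda\gtrsim1$ to give the printed exponent $N/R^2$. For us, $\lambda\ge1/d$ is enough.

- **(A3) Fourth moments are controlled in each direction** (second part only). For all $u$, we have $\mathbb E(u^\top x)^4\le\kappa\|u\|_\Sigma^4$.

  This is the inequality used in the variance computation of [1]. The printed hypothesis compares only largest eigenvalues. It implies (A3) when $\Sigma$ is a multiple of the identity, but is too weak in general.

> **Theorem 1 (Informal version of Theorem A.1).** Under these conditions, for any noise law and any training algorithm, the worst-case value of $\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w^*)$ is at least of order $\sigma^2d/n_{\rm val}$ with high probability. This holds both on average over the test covariates and for the test covariates actually drawn.

## 4 Our Argument

Step 1 bounds the regret below by a trace, for all $A$ at once. Steps 2 and 3 bound that trace for $A=\Sigma$ and $A=T$.

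**Step 1: Swapping signal and noise.** Fix $X$ and $A\succeq0$. If $S$ is invertible, set $v=0$. Otherwise choose $v\in\ker X$ with $\|v\|_\Sigma^2=\sigma^2d/N$, which is possible by (A2). With $s$ an independent fair sign, let
$$\xi=S^\dagger X^\top\varepsilon+sv .$$
Then
$$S\xi=X^\top\varepsilon,\qquad \mathbb E\xi=0,\qquad C:=\mathbb E[\xi\xi^\top]=\sigma^2S^\dagger+vv^\top .$$
The validation loss of a model $u$ is
$$\|\mathbf y-Xu\|^2=\|\mathbf y\|^2+u^\top Su-2u^\top S(\theta+\xi). \tag{2}$$
The first term does not affect the minimizers. For a given pool, therefore, $\hat u$ is a function of $\theta+\xi$ alone.

Now draw $\theta$ as an independent copy of $\xi$. Exchanging $\theta$ and $\xi$ changes neither their joint law nor $\hat u$. Using $\|a\|_A^2+\|b\|_A^2\ge\frac12\|a-b\|_A^2$, we get
$$\boxed{\ \mathbb E\|\hat u-\theta\|_A^2=\tfrac12\,\mathbb E\big[\|\hat u-\theta\|_A^2+\|\hat u-\xi\|_A^2\big]\ \ge\ \tfrac14\,\mathbb E\|\theta-\xi\|_A^2=\tfrac12\operatorname{tr}(AC).\ } \tag{3}$$
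A supremum is at least an average, so every menu satisfies
$$\sup_\theta\operatorname{Reg}_A(\theta,\Theta)\ge\tfrac12\operatorname{tr}(AC)-\mathbb E\operatorname{dist}_A(\xi,\Theta)^2. \tag{4}$$
Along the menus of (A1), the last term tends to zero by dominated convergence, since $\operatorname{dist}(\xi,\Theta_k)\le\|\xi\|+\sup_l\operatorname{dist}(0,\Theta_l)$. Thus
$$\sup_{\theta,k}\operatorname{Reg}_A(\theta,\Theta_k)\ge\tfrac12\operatorname{tr}(AC). \tag{5}$$

**Step 2: The validation covariates.** Let $M=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $a=\lambda/R^2$. Then $\operatorname{tr}M=\sum_jx_j^\top\Sigma^{-1}x_j$ is a sum of $N$ independent terms in $[0,1/a]$, each with mean $d$. Since $e^t\le1+2t$ on $[0,1]$, Markov's inequality applied to $e^{a\operatorname{tr}M}$ gives
$$\mathbb P(\operatorname{tr}M>3dN)\le e^{-3adN}(1+2ad)^N\le e^{-d\lambda N/R^2}. \tag{6}$$
If $S$ is invertible, Cauchy–Schwarz on the eigenvalues of $M$ gives
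$$\operatorname{tr}(\Sigma C)=\sigma^2\operatorname{tr}(M^{-1})\ge\frac{\sigma^2d^2}{\operatorname{tr}M}.$$
If $S$ is singular, then $\operatorname{tr}(\Sigma C)\ge\|v\|_\Sigma^2=\sigma^2d/N$. In both cases,
$$\operatorname{tr}M\le3dN\quad\Longrightarrow\quad\operatorname{tr}(\Sigma C)\ge\frac{\sigma^2d}{3N}. \tag{7}$$

**Step 3: The test covariates.** Assume (A3), condition on $X$, and write $C=\sum_lb_lb_l^\top$. Then $\operatorname{tr}(TC)$ is an average of $m$ independent copies of $q=\sum_l(b_l^\top x)^2$, whose mean is $\operatorname{tr}(\Sigma C)$. By the triangle inequality in $L^2$ and (A3),
$$(\mathbb Eq^2)^{1/2}\le\sum_l\big(\mathbb E(b_l^\top x)^4\big)^{1/2}\le\sqrt\kappa\,\operatorname{tr}(\Sigma C).$$
Chebyshev's inequality now yields
$$\mathbb P\Big(\operatorname{tr}(TC)<\tfrac12\operatorname{tr}(\Sigma C)\ \Big|\ X\Big)\le\min\Big\{1,\frac{4\kappa}m\Big\}\le\frac{5\kappa}{\kappa+m}. \tag{8}$$
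For the last inequality, consider $m\le4\kappa$ and $m>4\kappa$ separately.

These three steps prove Theorem 1. Appendix A collects the constants.

**Variant with informative sellers.** The informal theorem of [1] draws the pool from the buyer's distribution. The menu then depends on $\theta$, so neither the Fano argument of [1] nor Step 1 applies. Identity (2) handles this case directly (Appendix B).

> **Theorem 2.** Assume (A2), and fix any $\theta$ and any noise law. Take a sequence of pools satisfying (A1) that is independent of the validation and test data but may depend on $\theta$. If $S$ is invertible, the selected models converge to the least-squares fit of the validation set, and for every $A\succeq0$,
> $$\liminf_{k\to\infty}\operatorname{Reg}_A(\theta,\Theta_k)\ge\operatorname{tr}(AC).$$

By (1), (7) and (8), when $S$ is invertible both bounds of Theorem A.1 then hold on the same events for all sufficiently large pools, with no supremum needed.

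## 5 Discussion

The data acquisition theorem is due to Lu et al. [1], and the underlying rate is classical [3]. The closest earlier argument is that of Mourtada [4], who uses Gaussian priors to express the exact minimax risk as the expected trace of an inverse covariance matrix. El Hanchi, Maddison and Erdogdu [5] extend this method to quantiles. Both papers bound that trace from below, and Step 2 is in the same spirit. Step 3 is a second-moment argument, like the Paley–Zygmund step in [1].

The symmetry in Section 2 is the folklore reason why $\mathbb E[\theta\mid\theta+\xi]=(\theta+\xi)/2$ for i.i.d. summands; see [6] for related results. For Gaussian noise and invertible $S$, our prior is Zellner's $g$-prior [7] with $g=1$. Our contribution is to apply the symmetry to (2), where it replaces both the information-theoretic and the posterior calculation.

Recent work studies other limits of data selection. Inane et al. [8] give worst-case lower bounds on the validation data needed to compete with the best subset. Borodow [9] studies least-squares selection when the loss is measured on the pool itself.

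**Limitations.** We prove the theorem under (A1)–(A3), since its literal wording is false. The swap loses a factor of two against the sharp constant of the Gaussian-prior method. Theorem 2 requires invertible $S$, and this cannot be removed in general (Appendix C).

## A Proof of Theorem 1

**Theorem A.1.** *In the setting of Section 3, assume (A2) and fix any noise law with mean zero and variance $\sigma^2$. The infima below are over training algorithms satisfying (A1).*

1. *With probability at least $1-\exp(-d\lambda n_{\rm val}/R^2)$ over the validation covariates,*
$$\inf_{\hat\theta}\ \sup_{\theta,\ \rm pool}\ \mathbb E_{X^{\rm test}}\big[\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w^*)\big]\ge\frac{\sigma^2d}{6\,n_{\rm val}} .$$
2. *If (A3) also holds, then with probability at least $1-\exp(-d\lambda n_{\rm val}/R^2)-5\kappa/(\kappa+m)$ over the validation and test covariates,*
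$$\inf_{\hat\theta}\ \sup_{\theta,\ \rm pool}\ \big[\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w^*)\big]\ge\frac{\sigma^2d}{12\,n_{\rm val}} .$$

*For $\lambda\ge1/d$, these give the two conclusions of [1, Theorem A.1] with $c_1=1$, $c_2=1/12$ and $c_3=5$, and with $1$ in place of $0.99$.*

*Proof.* By (1) and (5), for every algorithm the two suprema are at least $\frac12\operatorname{tr}(\Sigma C)$ and $\frac12\operatorname{tr}(TC)$ respectively. The matrix $C$ does not depend on the algorithm. Part 1 follows from (6) and (7). Part 2 follows from these, (8) and a union bound. ∎

### A.1 Supporting Remarks

The proof above does not use these remarks. They show that the conclusion also holds under other readings of [1].

**Arbitrary selection rules.** Step 1 applies to any rule that sees the validation labels only through differences of validation losses. For Gaussian noise, which is the case used in [1], it applies to every estimator based on the validation data. Indeed, with $P=XS^\dagger X^\top$,
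$$\mathbf y=X(\theta+\xi)+(I-P)\varepsilon ,$$
and the last term is independent of $(\theta,\xi)$. So (3) holds conditionally on that term.

**Randomized training.** Inequality (3) also holds conditionally on an independent random seed. The proof is then unchanged if $\operatorname{dist}_A(u,\Theta)^2$ is read as $\min_{\mathbf w}\mathbb E\|\hat\theta(\mathbf w)-u\|_A^2$ throughout.

**Local richness.** The packing in [1] lies in a region $\|Xu\|^2\lesssim\sigma^2d$. For Gaussian noise, we likewise need (A1) only for $u$ in $K=\{u:\|Xu\|^2\le\sigma^2d\}$.

Let $r=\operatorname{rank}X$. If $r=0$, then $K=\mathbb R^d$. Otherwise write $P\varepsilon=\sigma\rho\omega$, where $\rho^2\sim\chi_r^2$ is independent of the unit vector $\omega$. Then $\xi=\sigma\rho X^\dagger\omega+sv$, and replacing $\rho$ by $\min(\rho,\sqrt r)$ gives a point $\tilde\xi\in K$. Since $(\rho-\sqrt r)_+\le\rho^2/(4\sqrt r)$ and $\mathbb E\rho^4=r(r+2)$,
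$$\mathbb E\|\xi-\tilde\xi\|_A^2\le\frac{r+2}{16r}\,\sigma^2\operatorname{tr}(AS^\dagger)\le\frac3{16}\operatorname{tr}(AC).$$
Dominated convergence gives $\operatorname{dist}_A(\tilde\xi,\Theta_k)\to0$ in $L^2$. Hence (4) yields (5) with $5/16$ in place of $1/2$.

**Realized validation noise.** For Gaussian noise, Part 2 also holds without averaging over $\varepsilon$, with a smaller constant and an additional failure probability of $0.01$.

If $S$ is singular, the parameters $\theta=\pm v$ give identical labels, so one of them has $\|\hat u-\theta\|_T^2\ge\|v\|_T^2$. Now use (A1) and apply Step 3 to $vv^\top$.

If $S$ is invertible, Theorem 2 shows that the realized regret tends to $\|\xi\|_T^2$. Given the covariates, this has the law of $\operatorname{tr}(TC)\,Q$, where $Q=\sum_ia_ig_i^2$, the $g_i$ are independent standard normals, $a_i\ge0$ and $\sum_ia_i=1$. Finally,
$$\mathbb P(Q\le t)\le e\,\mathbb Ee^{-Q/t}=e\prod_i(1+2a_i/t)^{-1/2}\le e\sqrt{t/2},$$
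which is below $0.01$ for $t=1/40000$.

## B Proof of Theorem 2

Condition on the pools. Since $S$ is invertible, $\theta+\xi$ is the least-squares fit of the validation set. By (2), the selected model $\hat u_k$ is a point of $\Theta_k$ nearest to $\theta+\xi$ in the norm $\|\cdot\|_S$. So (A1) gives $\hat u_k\to\theta+\xi$ and $\operatorname{dist}_A(\theta,\Theta_k)\to0$. By Fatou's lemma,
$$\liminf_k\operatorname{Reg}_A(\theta,\Theta_k)\ge\mathbb E\|\xi\|_A^2=\operatorname{tr}(AC).\qquad∎$$

For example, consider least squares on an i.i.d. pool with Gaussian noise, unit costs and budget at least $d$. By (A2), a block of $d$ points has an invertible design with positive probability. Given such a design, its fit is a nondegenerate Gaussian vector. Disjoint blocks are independent, so almost surely their fits eventually visit every ball with rational center and radius. Hence (A1) holds almost surely.

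## C Why the Conditions Are Needed

The constant algorithm shows that (A1) cannot be dropped. For the other examples, use unit costs and budget one, and put $\tau^2=\sigma^2/(NR^2)$. Let $I_0=\{0\}$ and $I_k=\{i\tau/k:i\in\mathbb Z,\ |i|\le k^2\}$. The *grid algorithm* maps the feasible selections onto $I_k^d$, for the largest $k$ that their number permits. It satisfies (A1).

Suppose that the validation covariates lie on coordinate axes, that $S_{11}>0$, and that all test covariates lie on the first axis. The validation loss then separates over coordinates, so $\hat u_1$ is a point of $I_k$ nearest to $\theta_1+\xi_1$. Let $b\in I_k$ be nearest to $\theta_1$. Then $|\hat u_1-b|\le|\xi_1|+\tau$, and optimality of $\hat u_1$ gives
$$(\hat u_1-\theta_1)^2-(b-\theta_1)^2\le2\xi_1(\hat u_1-b)\le3\xi_1^2+\tau^2 .$$
Since $\mathbb E\xi_1^2=\sigma^2/S_{11}\ge\tau^2$, every parameter, noise law and pool satisfies
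$$\operatorname{Reg}_T\le4\sigma^2T_{11}/S_{11}. \tag{9}$$
Now let $c_1,c_2,c_3>0$ be any proposed constants for the printed theorem.

**Rank.** If $x=e_1$ always, (9) bounds the regret by $4\sigma^2/N$. This is below $c_2\sigma^2d/N$ once $d>4/c_2$.

**Scale.** Let $d=1$, with $x=R$ with probability $p<\min(1,c_2/4)$ and $x=0$ otherwise. With probability $p^N$, all validation covariates equal $R$. On that event, (9) bounds the test-averaged regret by $4p\sigma^2/N<c_2\sigma^2/N$. For small $R$ we have $p^N>\exp(-c_1N/R^2)$. So the failure probability must take the scale of $\Sigma$ into account.

**Fourth moments.** Fix $d>\max(1,8/c_2)$. Let $x=Re_1$ with probability $1-p>3/4$, and let $x$ be uniform on $Re_2,\dots,Re_d$ otherwise. The largest eigenvalues of $\mathbb E[x^{\otimes4}]$ and $\Sigma^{\otimes2}$ are $R^4(1-p)$ and $R^4(1-p)^2$. Thus the printed hypothesis holds with $\kappa=2$.

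Choose in turn $m$ large, $p>0$ with $(1-p)^m>0.9$, $R$ with $\Sigma\succeq I$, and $N$ large. With probability above $0.8$, all test covariates equal $Re_1$ and $S_{11}\ge NR^2/2$. Then (9) bounds the regret by $8\sigma^2/N<c_2\sigma^2d/N$. The printed second part asserts the reverse inequality with probability above $0.8$, a contradiction.

**Invertibility in Theorem 2.** Let $N=1$, let $x$ be uniform on $e_1,\dots,e_d$, and draw the pool i.i.d. from the buyer's distribution. Let the grid algorithm list its models by increasing distance from the least-squares fit of the whole pool, so that ties are broken toward that fit. If the validation covariate is $e_j$, then almost surely $\hat u_k\to\theta+\varepsilon_1e_j$. By dominated convergence, $\operatorname{Reg}_\Sigma\to\sigma^2/d$, which is not of order $\sigma^2d$.
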